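# Two reference points make a common scale: axiomatization of strictly monotone maxmin and constant-linear models on heterogeneous product sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the preferences on $X=X_1\times\dots\times X_n$, $n\ge2$, that are represented by $I(f_1(x_1),\dots,f_n(x_n))$, where $I$ is strictly increasing and commutes with common positive affine transformations, and the value functions $f_i$ are continuous with overlapping ranges. The factors are unrelated connected separable spaces, so neither lotteries nor constant acts are available. Call an alternative a reference point if the ranking of a grid of standard sequences starting there does not depend on the unit of the grid. A continuous, strictly monotone weak order has the representation if and only if it has two reference points, one better than the other on every criterion. No axiom links the measurements made at the two points. One further axiom yields maxmin expected utility with state-dependent utilities and full-support priors. We also describe all reference points and all representations of a given preference in this class.

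## 1. Introduction

Two standard responses to the Ellsberg paradox are Choquet expected utility (Schmeidler, 1989) and maxmin expected utility (Gilboa and Schmeidler, 1989). Both aggregate utilities by a monotone functional that respects common changes of origin and unit. Such *constant-linear* functionals define the invariant biseparable preferences of Ghirardato, Maccheroni and Marinacci (2004). They also appear in multiattribute utility theory (MAUT), and in social choice under cardinal full comparability (Roberts, 1980).

These models need a common interval scale for all states, criteria or persons. Under uncertainty the scale is usually obtained from two devices: lotteries make utility cardinal, and constant acts align it across states. Casadesus-Masanell, Klibanoff and Ozdenoren (2000), Ghirardato, Maccheroni, Marinacci and Siniscalchi (2003), and Alon and Schmeidler (2014) dispense with lotteries but keep constant acts. Hill (2019) and Mononen (2023, 2024) let utility depend on the state or the person but keep lotteries. In MAUT, where one factor may list prices and another colours, neither device need exist.

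Timonin (2015) showed that a non-additive preference can itself produce the common scale. He axiomatized the Choquet integral on a heterogeneous product of two sets, and later of $n$ sets (Timonin, 2016). His method finds regions on which the preference is additive and joins them by trade-off consistency axioms. It is tied to the Choquet integral: with three or more criteria, a maxmin preference may be additive on no open set at all.

This paper axiomatizes the whole strictly monotone constant-linear class, and its maxmin subclass, without either device. We assume connected separable factors and seek continuous value functions whose ranges overlap. The ranges may be bounded, and no smoothness is assumed. We know of no earlier axiomatization of either class for $n\ge3$ that does without both lotteries and constant acts.

The replacement for a constant act is a *reference point*, defined by a cancellation condition on standard sequences that start at a single alternative. One reference point gives a ratio scale on each side of it. A second gives another system of scales, with no evident relation to the first. The main work is to prove that the two systems are necessarily compatible. If one point dominates the other, they generate a common interval scale.

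The approach has antecedents in measurement theory. Cohen and Narens (1979) derived ratio scales for non-associative concatenation from the invariance of standard sequences. Luce and Cohen (1983) and Luce and Narens (1985) studied coordinatewise automorphisms of solvable two-factor structures. The latter paper obtained the two-dimensional rank-dependent form from interval-scale invariance. Here that invariance has to be derived.

Section 2 defines the model, Section 3 the axioms, and Section 4 states the results. Section 5 gives applications. All proofs are in the Appendix.

## 2. Constant-linear aggregation in MAUT

Let $N=\{1,\dots,n\}$ with $n\ge2$. Write $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_i$ for the $i$th unit vector.

**Definition 1.** An *aggregator* is a function $I:\mathbb R^n\to\mathbb R$, strictly increasing in each variable, such that
$$I(t\xi+c\mathbf 1)=tI(\xi)+c\qquad(\xi\in\mathbb R^n,\ t>0,\ c\in\mathbb R).$$

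An aggregator satisfies $I(c\mathbf 1)=c$ and is 1-Lipschitz for the maximum norm.

### 2.1. The model

Let $\succcurlyeq$ be a binary relation on $X=X_1\times\dots\times X_n$, where each $X_i$ is a topological space. We write $a\,x_{-i}$ for $x$ with its $i$th value replaced by $a$, and $a\,p\,x_{-ij}$ when the $j$th value is also replaced by $p$.

**Definition 2.** A *constant-linear representation* $(f,I)$ consists of an aggregator $I$ and continuous functions $f_i:X_i\to\mathbb R$ whose ranges *overlap*, meaning that they share a nondegenerate interval, such that
$$x\succcurlyeq y\iff I(f(x))\ge I(f(y)),\qquad f(x)=(f_1(x_1),\dots,f_n(x_n)).$$

Overlap says that some utility levels can be reached on all criteria. It does not say which values reach them.

### 2.2. Properties of aggregators

1. If $P$ is a nonempty compact convex set of strictly positive probability vectors, then $\min_{p\in P}p\cdot\xi$ and $\max_{p\in P}p\cdot\xi$ are aggregators, as are their convex combinations.
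2. The Choquet integral with respect to a strictly monotone normalized capacity is an aggregator. For $n=2$ there are no others, the capacity of $\{i\}$ being $I(\mathbf 1_i)$.
3. The mean minus a small positive multiple of the standard deviation is of maxmin form. For $n\ge3$ the rate of substitution between two criteria varies with the others on every open set, so this model is nowhere additive.
4. The set
$$L(I)=\{b\in\mathbb R^n: I(\xi+b)=I(\xi)+I(b)\text{ for all }\xi\}$$
is a linear subspace containing $\mathbf 1$, and $I$ is linear on it. Its elements correspond to the crisp acts of Ghirardato, Maccheroni and Marinacci (2004).

## 3. Axioms

**Structural assumption.** Each $X_i$ is connected and separable, and $X$ has the product topology.

**A1. Weak order.** $\succcurlyeq$ is complete and transitive.

**A2. Strict monotonicity.** For each $i$, $a\,x_{-i}\succcurlyeq b\,x_{-i}$ implies $a\,y_{-i}\succcurlyeq b\,y_{-i}$ for all $y$. The resulting order $\succcurlyeq_i$ on $X_i$ is nontrivial.

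**A3. Continuity.** The sets $\{y:y\succcurlyeq x\}$ and $\{y:x\succcurlyeq y\}$ are closed.

An alternative $z$ is *interior* if no $z_i$ is maximal or minimal for $\succcurlyeq_i$. We say that $z'$ *dominates* $z$ if $z_i'\succ_i z_i$ for every $i$.

**Definition 3.** A *unit* at an interior alternative $z$ is an $e\in X$ such that
$$e_1z_{-1}\sim e_2z_{-2}\sim\dots\sim e_nz_{-n}\succ z.$$
For $i\in N$ put $j=i+1$ modulo $n$. The *standard sequence* of $(z,e)$ on $X_i$ is given by
$$s_i^0=z_i,\qquad s_i^{m+1}z_{-i}\sim s_i^m\,e_j\,z_{-ij},$$
continued to positive and negative $m$ for as long as solutions exist. An alternative $x$ has *index* $(m_1,\dots,m_n)$ under $e$ if $x_i\sim_i s_i^{m_i}$ for all $i$.

A unit thus consists of equally attractive improvements of $z$, one on each criterion. The index of $x$ counts the steps from $z$ to $x$.

**Definition 4.** An interior alternative $z$ is a *reference point* if the following holds for any two units $e,e'$ at $z$. Whenever $x,y$ have the same indices under $e$ as $x',y'$ respectively have under $e'$,
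$$x\succcurlyeq y\iff x'\succcurlyeq y'.$$
The set of reference points is denoted by $\Theta$.

**A4. Two reference points.** Some reference point dominates another.

The last axiom is needed only for the maxmin model.

**Definition 5.** Let $a,b,c\in X_i$. Then $b$ is a *midpoint* of $a$ and $c$ if there are $w,w'\in\Theta$, either equal or with one dominating the other, such that $a,b,c$ are all at least as good as $w_i$ and $w_i'$, and
$$a\,w'_{-i}\sim b\,w_{-i},\qquad b\,w'_{-i}\sim c\,w_{-i}.$$

**A5. Hedging.** If $x\sim y$ and each $v_i$ is a midpoint of $x_i$ and $y_i$, then $v\succcurlyeq x$.

### 3.1. Discussion of axioms

A2 concerns one criterion at a time and allows any interaction between criteria. The substantive axiom is A4.

In additive conjoint measurement (Krantz et al., 1971), grid points are ranked by the sum of their indices, so every interior alternative is a reference point. Definition 4 leaves the ranking of the grid free and asks only that it survive a change of unit. Each instance involves finitely many comparisons, so a proposed reference point can be refuted by finite data.

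A4 is existential. It plays the role of the two points of equal value on all interacting criteria that are assumed in Timonin (2016). We need no counterpart of his trade-off consistency axioms. In particular, steps taken from one reference point are never compared with steps taken from another.

A5 is the uncertainty aversion axiom of Gilboa and Schmeidler (1989), with midpoints inferred from preferences as in the lottery-free literature cited above.

## 4. Representation theorem

**Theorem 1.** *Under the structural assumption, $\succcurlyeq$ has a constant-linear representation if and only if it satisfies A1–A4. If $z,z'\in\Theta$ and $z'$ dominates $z$, exactly one such representation has $f(z)=0$ and $f(z')=\mathbf 1$. Every constant-linear representation $(f,I)$ has the following properties.*

1. *$\Theta$ is the set of interior $x$ with $f(x)\in L(I)$.*
2. *Let $J$ be an aggregator and let the $g_i$ be continuous with overlapping ranges. Then $(g,J)$ also represents $\succcurlyeq$ if and only if there are $\alpha,\beta\in L(I)$, with all $\alpha_i>0$, such that*
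$$f_i=\alpha_ig_i+\beta_i,\qquad J(\xi)=\frac{I(\alpha_1\xi_1,\dots,\alpha_n\xi_n)}{I(\alpha)}.$$

**Theorem 2.** *Under the structural assumption, A1–A5 hold if and only if $\succcurlyeq$ is represented by*
$$\min_{p\in P}\sum_{i\in N}p_if_i(x_i),$$
*where the $f_i$ are continuous with overlapping ranges and $P$ is a nonempty compact convex set of strictly positive probability vectors. The $f_i$ are unique up to a common positive affine transformation if and only if $\dim P=n-1$, and then $P$ is unique.*

For $n=2$, Theorem 1 characterizes the Choquet integral with both singleton capacities in $(0,1)$. Strict monotonicity excludes the degenerate cases, such as the plain minimum, which Timonin (2015) also treats. Our structural assumption is topological, whereas his is algebraic.

### 4.1. Uniqueness and commensurateness

By Theorem 1, each $f_i$ is always an interval scale. Comparisons of levels between criteria $i$ and $j$ are the same in all representations exactly when $b_i=b_j$ for all $b\in L(I)$. All criteria are commensurate when $L(I)=\mathbb R\mathbf 1$. At the other extreme, if every interior alternative is a reference point, then $L(I)=\mathbb R^n$ and the model is additive.

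### 4.2. The set of reference points in general

Theorem 1 rests on a result that does not need A4. A *box* is a product of $n$ nondegenerate real intervals. An order on a box is *regular* if it is represented by a continuous function that is strictly increasing in each variable. An *automorphism* is a map $g=(g_1,\dots,g_n)$, with each $g_i$ an increasing bijection of the $i$th interval, such that $x\succcurlyeq y\iff g(x)\succcurlyeq g(y)$. Given exponents $k_1,\dots,k_n>0$, put
$$\delta_t\xi=(t^{k_1}\xi_1,\dots,t^{k_n}\xi_n),\qquad t>0.$$

**Theorem 3.** *Let the structural assumption and A1–A3 hold, and let $z\in\Theta$. There are continuous $f_i:X_i\to\mathbb R$ with $f(z)=0$, a regular order $\succcurlyeq^*$ on $\mathbb R^n$, exponents $k_i>0$, and a subspace $L$ invariant under every $\delta_t$, such that:*

1. *$x\succcurlyeq y$ if and only if $f(x)\succcurlyeq^*f(y)$;*
2. *the automorphisms of $\succcurlyeq^*$ are exactly the maps $\xi\mapsto\delta_t\xi+b$ with $t>0$ and $b\in L$;*
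3. *$\Theta$ is the set of interior $x$ with $f(x)\in L$.*

Domination cannot be dropped from A4. Consider $(\xi_1+\xi_2)^3+\xi_3$ on $\mathbb R^3$. Its order is invariant under $\delta_t$ with exponents $(1,1,3)$ and under translations along the plane $\xi_1+\xi_2=0$. This plane therefore consists of reference points. If there were any other, Theorem 3 and invariance of domain would give $\dim L=3$, and the order would be additive by Theorem 1. It is not, since $(0,1,0)\sim(0,0,1)$ while $(1,1,0)\succ(1,0,1)$.

### 4.3. Scale types

Narens (1981) and Alper (1987) showed that a transitive group of increasing bijections of the line is affine in a suitable scale, provided its elements are determined by a fixed finite number of values. Our method gives a conjoint version in which neither that proviso nor unrestricted solvability is assumed.

**Theorem 4.** *Suppose the automorphism group $G$ of a regular order on an open box is transitive on each factor. Then the factors can be identified with $\mathbb R$, by increasing homeomorphisms, so that every automorphism is affine in each coordinate. Moreover, one of the following holds.*

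1. *No automorphism except the identity fixes an alternative.*
2. *For a suitable origin, $G=\{\xi\mapsto\delta_t\xi+b: t\in\Lambda,\ b\in L\}$, where $L$ is a subspace and $\Lambda$ is either $(0,\infty)$ or an infinite cyclic subgroup of it.*

*Case 2 with $\Lambda=(0,\infty)$ occurs exactly when $G$ is transitive on the increasing pairs of each factor.*

## 5. Applications

### 5.1. Multicriteria decision analysis

A common practice is to ask for a "neutral" and a "good" value on every criterion and to assign them utilities 0 and 1 (see Grabisch and Labreuche, 2008). Theorem 1 says when this is justified. Under A1–A3 and the structural assumption, two such interior profiles can be the levels 0 and 1 of a constant-linear model exactly when both are reference points. The two profiles can be checked separately, before an aggregator is chosen.

### 5.2. State-dependent utility under ambiguity

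Let $X_i$ be the set of consequences in state $i$, for instance a state of health. Theorem 2 gives a foundation for multiple priors when consequences in different states have nothing in common. Mononen (2024) showed that, in the presence of lotteries, full-dimensional ambiguity separates beliefs from state-dependent utilities. Under the assumptions of Theorem 2, choices among deterministic acts already achieve this separation.

### 5.3. Social choice

Let $X_i$ be the set of bundles that person $i$ may receive. Aggregators represent precisely the continuous, strongly Paretian orderings of utility vectors that satisfy cardinal full comparability. That invariance is usually imposed on given utilities. Theorem 1 instead characterizes the rankings of physical allocations that can be so described, for continuous utilities with overlapping ranges. Section 4.1 identifies the interpersonal comparisons to which the planner is then committed.

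# Appendix

Section A.1 outlines the argument. Sections A.2–A.6 prove Theorem 3, Sections A.7–A.9 derive the representations and their uniqueness, and Section A.10 proves Theorem 4. Necessity is checked in Section A.11.

## A.1. Proof sketch

1. Show that an order-preserving change of coordinates is determined by one alternative and one further value, and that limits of such changes are again order preserving (A.2).
2. Deduce that the automorphisms form a Lie group whose identity component acts affinely on each of its orbits in each factor (A.3).
3. At a reference point, obtain contractions as limits of maps between grids. Use them to embed $X$ in a homothetic order on $\mathbb R^n$ (A.4, A.5).
4. Find the automorphisms of that order. Show by magnification that every other reference point comes from one of its translations (A.6).
5. Show that a strictly positive translation forces all exponents to be equal (A.7).

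Besides standard facts about Lie groups, we use four published results.

- **(R1)** A continuous weak order on a connected separable space has a continuous real representation (Debreu, 1954).
- **(R2)** Let a semigroup carry a Dedekind complete total order with no least element. Suppose that always $gh>g$ and $gh>h$, and that $g>h$ implies $g=ch=hc'$ for some $c,c'$. Then it is isomorphic, as an ordered semigroup, to the positive reals under addition (Hölder, 1901).
- **(R3)** A locally compact Hausdorff group is a Lie group if some neighbourhood of the identity contains no nontrivial subgroup (Gleason and Yamabe; see Montgomery and Zippin, 1955).
- **(R4)** A faithful, transitive, continuous action of a connected Lie group on the line is topologically conjugate to that of the translations, of the increasing affine maps, or of the universal cover of $PSL_2(\mathbb R)$ (Lie; see Ghys, 2001, Section 4.1).

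## A.2. Technical lemmas

**Reduction to boxes.** Assume A1–A3. By (R1), $\succcurlyeq$ has a continuous representation $F$. Fix $x^0\in X$ and put $u_i(a)=F(a\,x^0_{-i})$. This function is continuous, represents $\succcurlyeq_i$, and has a nondegenerate interval as its range. By A2, $F=\Phi\circ u$ with $\Phi$ strictly increasing in each variable.

Each one-variable section of $\Phi$ has an interval as its range, because $X_i$ is connected, and so it is continuous. A monotone, separately continuous function is continuous. We may therefore assume that $X$ is a box with a regular order. Value functions become continuous strictly increasing functions of a real variable.

A *relabelling* is a coordinatewise map of a box whose components are continuous and strictly increasing. An *embedding* is a relabelling $g$ from one regularly ordered open box into another such that $x\succcurlyeq y\iff g(x)\succcurlyeq g(y)$. Three observations follow from Definitions 3 and 4.

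- Embeddings carry units to units and preserve indices.
- If the automorphisms fixing $w$ are transitive on the units at $w$, then $w$ is a reference point.
- A reference point of a box is a reference point of every smaller box that has it in its interior.

Let $X$ be an open box with regular representation $F$, and let $z\in X$. The units at $z$ form a family $e(\tau)$, $0<\tau<\tau_0$, defined by $F(e_i(\tau)z_{-i})=F(z)+\tau$. Write $s_i^m(\tau)$ for their standard sequences.

**Lemma 1.**

(a) *If $m\ne0$ and $s_i^m(\tau)$ exists, then $s_i^m$ is defined on $(0,\tau]$. It maps this interval homeomorphically onto the interval from $z_i$, excluded, to $s_i^m(\tau)$.*

(b) *Let $K\subset X_i$ be a compact interval and $\varepsilon>0$. For all small $\tau$, the sequence passes both ends of $K$, and its steps that meet $K$ are shorter than $\varepsilon$.*

(c) *Every $a\ne z_i$ is a term of the sequence for arbitrarily small values of $\tau$.*

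*Proof.* Put $F_\tau(a)=F(a\,e_j(\tau)z_{-ij})$ and $F_0(a)=F(a\,z_{-i})$. This is continuous and strictly increasing in both $\tau$ and $a$. The steps up and down from $a$ solve
$$F_0(a^+)=F_\tau(a),\qquad F_\tau(a^-)=F_0(a).$$
By the intermediate value theorem, $a^+$ continues to exist when $\tau$ and $a$ decrease, and $a^-$ continues to exist when $\tau$ decreases and $a$ increases. Both are continuous, increase strictly with $a$, and equal $a$ at $\tau=0$. As $\tau$ grows, $a^+$ strictly increases and $a^-$ strictly decreases. Induction on $|m|$ gives (a).

For (b), enlarge $K$ to contain $z_i$. As $\tau\to0$, the values $a^\pm$ exist and tend to $a$ uniformly on $K$. For a fixed small $\tau$, the distances $|a^\pm-a|$ have a positive minimum on $K$, so the sequence leaves $K$ at both ends.

For (c), take a small $\tau$ whose sequence passes $a$, and decrease $\tau$ using (a). ∎

**Lemma 2.** *Two embeddings $g,h:X\to X'$ that agree at an alternative $z$ and at one value $a\in X_i\setminus\{z_i\}$ are equal.*

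*Proof.* Let $a=s_i^m(\tau)$. The units $g(e(\tau))$ and $h(e(\tau))$ at $g(z)$ produce the same $m$th term on coordinate $i$, so they coincide by Lemma 1(a). Hence $g$ and $h$ agree on all the standard sequences of $e(\tau)$. By Lemma 1(b) and (c), they agree on a dense subset of every factor. ∎

Now let $\mathbb R^n$ carry a regular order. Call a sequence of relabellings $g^\nu$ into $\mathbb R^n$ *admissible* if it satisfies two conditions:

- every compact set lies in the domain of $g^\nu$ for all large $\nu$;
- whenever $x^\nu,y^\nu,g^\nu(x^\nu),g^\nu(y^\nu)$ converge along a subsequence to $x,y,x',y'$, the relation $x\succ y$ implies $x'\succcurlyeq y'$.

Embeddings satisfy the second condition by continuity.

**Lemma 3.** *Let $g^\nu$ be admissible. Suppose $g^\nu(z)\to z'$ and $g_i^\nu(a)\to a'$, where $a\ne z_i$ and $a'\ne z_i'$. Then a subsequence converges locally uniformly to an embedding $g:U\to\mathbb R^n$, where $U$ is an open box with $z\in U$ and $a\in U_i$. For every $l\in N$:*

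(i) *the map $b\mapsto b+g_l(b)$ takes $U_l$ onto $\mathbb R$;*

(ii) *if $b\notin U_l$, then $|g_l^\nu(b)|\to\infty$ along the subsequence.*

*Proof.* We use the parametrization of monotone graphs due to Minty (1962). Put
$$\varphi_l^\nu=(\mathrm{id}+g_l^\nu)^{-1},\qquad\psi_l^\nu=g_l^\nu\circ\varphi_l^\nu.$$
These functions increase and sum to the identity, so they are 1-Lipschitz. Since $g^\nu(z)$ is bounded, their domains exhaust $\mathbb R$ and they are locally uniformly bounded. Pass to a subsequence along which they converge locally uniformly to nondecreasing functions $\varphi_l,\psi_l$, with $\varphi_l+\psi_l=\mathrm{id}$.

If $b'$ is a finite limit point of $g_l^\nu(b)$, then
$$\varphi_l(b+b')=b,\qquad\psi_l(b+b')=b'.\tag{1}$$
In particular, neither $\varphi_i$ nor $\psi_i$ is constant. Admissibility gives
$$\text{no }\xi,\eta\in\mathbb R^n\text{ satisfy both }\varphi(\xi)\succ\varphi(\eta)\text{ and }\psi(\eta)\succ\psi(\xi).\tag{2}$$

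Suppose $\psi_l(r)=\psi_l(s)$ with $r>s$. Then $\varphi_l(r)>\varphi_l(s)$. Take $j\ne l$ and any $\xi$. For all $p,q$ close to $\xi_j$, continuity gives
$$\varphi(r\,p\,\xi_{-lj})\succ\varphi(s\,q\,\xi_{-lj}).$$
The two corresponding values of $\psi$ can differ only in coordinate $j$, so (2) yields $\psi_j(p)\ge\psi_j(q)$. As $p$ and $q$ can be exchanged, $\psi_j$ is locally constant, hence constant. This holds for every $j\ne l$. Starting again from such a $j$ shows that $\psi_l$ is constant too. But $\psi_i$ is not constant, a contradiction.

Thus every $\psi_l$ is strictly increasing. By the symmetry of (2), so is every $\varphi_l$. Put $U_l=\varphi_l(\mathbb R)$ and $g_l=\psi_l\circ\varphi_l^{-1}$. Then (i) holds, and (1) gives (ii) together with $z\in U$ and $a\in U_i$.

If $b=\varphi_l(r)$, then $g_l^\nu(b)$ eventually lies between $\psi_l^\nu(r-\varepsilon)$ and $\psi_l^\nu(r+\varepsilon)$. So $g^\nu\to g$ pointwise on $U$, and locally uniformly by monotonicity.

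Finally, let $x\succcurlyeq y$ in $U$. Raise $x_1$ slightly, apply (2), and pass to the limit to obtain $g(x)\succcurlyeq g(y)$. The converse follows by symmetry. ∎

## A.3. The automorphism group

Let $G$ be the automorphism group of a regular order on $\mathbb R^n$. With locally uniform convergence it is a separable metrizable topological group. Let $G^0$ be its identity component.

**Lemma 4.** *A sequence in $G$ that satisfies the hypotheses of Lemma 3 has a subsequence converging in $G$. The group $G$ is a Lie group.*

*Proof.* Pass to a subsequence with limit $g:U\to V=g(U)$ as in Lemma 3. The inverses converge to $g^{-1}$ locally uniformly on $V$.

Suppose $b\notin U_l$. By (ii), we can choose $\nu'\ge\nu$ so large that $h^\nu=(g^\nu)^{-1}g^{\nu'}$ satisfies $|h_l^\nu(b)|\ge\nu$. On $U$ we have $h^\nu\to\mathrm{id}$. Apply Lemma 3 to $h^\nu$. The limit is the identity on its domain by Lemma 2, and that domain is then $\mathbb R^n$ by (i). Hence $h_l^\nu(b)\to b$ along a subsequence, a contradiction.

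So $U=\mathbb R^n$. By the same argument a subsequence of the inverses converges on all of $\mathbb R^n$, and therefore $g\in G$.

It follows that $\{g\in G:|g(0)|\le\frac14,\ |g_1(1)-1|\le\frac14\}$ is a compact neighbourhood of the identity. A subgroup contained in it has compact closure. A compact group of increasing maps of the line is trivial, since it fixes the maximum of each orbit. Now (R3) applies. ∎

**Lemma 5.** *Let $O$ be an orbit of $G^0$ in one factor, other than a point. Then $O$ is an open interval. After an increasing homeomorphism $O\to\mathbb R$, the group induced by $G^0$ is the translation group or the group of all increasing affine maps.*

*Proof.* The orbit is connected. It cannot contain an endpoint, since that point would be fixed. By (R4), it remains to exclude that the Lie algebra of $G$ maps onto $\mathfrak{sl}_2(\mathbb R)$.

If it does, the surjection splits by Levi's theorem. We obtain a locally injective homomorphism $\rho:S\to G$, where $S$ is the universal cover of $SL_2(\mathbb R)$. Let $B\subset S$ be the connected two-dimensional subgroup corresponding to the upper triangular matrices.

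We claim that $B$ fixes a value in every factor. Take any $S$-orbit in the factor. If it is a point, we are done. Otherwise it is an open interval, so the stabilizers of its points have dimension two. All two-dimensional subalgebras of $\mathfrak{sl}_2(\mathbb R)$ are conjugate, so one of these stabilizers contains $B$.

Thus $B$ fixes an alternative $z$. By Lemma 2, the continuous map $b\mapsto\rho(b)_1(z_1+1)$ from the surface $B$ to $\mathbb R$ is locally injective. This is impossible. ∎

## A.4. Building value functions around one reference point

Let $z$ be a reference point of a regular order on an open box $X$. A *contraction* at $z$ is an embedding $g:X\to X$ that fixes $z$ and sends every value $a\ne z_i$ strictly between $z_i$ and $a$.

**Lemma 6.** *If $a\in X_i$ and $a'$ lies strictly between $z_i$ and $a$, exactly one contraction at $z$ has $g_i(a)=a'$.*

*Proof.* Uniqueness is Lemma 2. For existence, relabel so that $X=\mathbb R^n$. By Lemma 1 there are $0<\sigma_\nu<\tau_\nu\to0$ and integers $m_\nu$ with
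$$a=s_i^{m_\nu}(\tau_\nu),\qquad a'=s_i^{m_\nu}(\sigma_\nu).$$
Let $g_l^\nu$ send each $s_l^m(\tau_\nu)$ to $s_l^m(\sigma_\nu)$, and interpolate linearly. By Lemma 1(a), this is well defined and $g_l^\nu(b)$ always lies between $z_l$ and $b$. By Lemma 1(b), the domains exhaust $\mathbb R^n$.

To check admissibility, suppose $x^\nu,y^\nu$ and their images converge to $x,y,x',y'$, with $x\succ y$. Round each coordinate of $x^\nu$ and $y^\nu$ towards $z$, to a term of the sequence for $\tau_\nu$. This rounds the images to the corresponding terms for $\sigma_\nu$. By Lemma 1(b), none of the four limits changes. Eventually the rounded $x^\nu$ is preferred to the rounded $y^\nu$. Definition 4 transfers this preference to the images, so $x'\succcurlyeq y'$.

Lemma 3 now gives an embedding $g$, defined on all of $\mathbb R^n$ by (ii). It fixes $z$, sends $a$ to $a'$, and moves no value away from $z$. Since it is not the identity, Lemma 2 shows that it fixes no other value. ∎

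Call an order on $\mathbb R^n$ *homothetic* if it is invariant under $\xi\mapsto t\xi$ for all $t>0$.

**Lemma 7.** *There is an embedding $f$ of $X$ in a regular homothetic order on $\mathbb R^n$, with $f(z)=0$. The contractions at $z$ are the maps $\gamma_t(x)=f^{-1}(tf(x))$, $0<t<1$.*

*Proof.* The contractions form a semigroup. Write $g>h$ if $g=ch$ for a contraction $c$. For any fixed $a\ne z_i$, this holds exactly when $g_i(a)$ is strictly nearer to $z_i$ than $h_i(a)$ is. Indeed, in that case Lemma 6 supplies $c$ with $c_i(h_i(a))=g_i(a)$, and Lemma 2 gives $g=ch$. We then also have $g=hc'$, where $c_i'(a)=h_i^{-1}(g_i(a))$.

So $g\mapsto g_i(a)$ is a monotone bijection onto an open interval, and $gh$ exceeds both $g$ and $h$. By (R2), the contractions can be labelled $\gamma_t$, $0<t<1$, with $\gamma_s\gamma_t=\gamma_{st}$. Put $\gamma_1=\mathrm{id}$. For every $a\ne z_i$, the map $t\mapsto\gamma_{t,i}(a)$ is a monotone bijection, hence a homeomorphism, of $(0,1]$ onto the interval from $z_i$, excluded, to $a$.

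Fix $\bar a>z_i$. Put $f_i(b)=t$ if $b=\gamma_{t,i}(\bar a)$, and $f_i(b)=1/t$ if $\gamma_{t,i}(b)=\bar a$. Proceed in the same way below $z_i$, with negative values, and put $f_i(z_i)=0$. The semigroup law gives $f\circ\gamma_t=tf$. This identity shows that each $f_i$ is continuous and strictly increasing.

Transport the order to the open box $f(X)$, where multiplication by any $t\in(0,1]$ preserves it. Rank arbitrary $\xi,\eta\in\mathbb R^n$ as $t\xi,t\eta$ are ranked for small $t$. The resulting weak order is homothetic, and on each bounded cube it is a rescaled regular order. Hence each $\xi$ is indifferent to exactly one vector $H(\xi)\mathbf 1$, and $H$ is a continuous, strictly increasing representation. ∎

## A.5. Extending value functions to extreme points

**Lemma 8.** *Let $\mathbb R^n$ carry a regular order invariant under the maps $\delta_t$, for some positive exponents. Let $Y$ be a regularly ordered box, $U\subset Y$ an open box, and $f:U\to\mathbb R^n$ an embedding. If an endpoint $b$ of $U_i$ belongs to $Y_i$, then $f_i$ has a finite limit at $b$. If $U$ is the interior of $Y$, the continuous extension of $f$ satisfies $x\succcurlyeq y\iff f(x)\succcurlyeq f(y)$ on all of $Y$.*

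*Proof.* For any $\xi,\eta\in\mathbb R^n$, we have $r\,\xi_{-i}\succ\eta$ for large $r$. To see this, apply $\delta_t$ with $t^{k_i}r=1$: the two vectors then tend to $\mathbf 1_i$ and $0$.

Let $b$ be a right endpoint. Take $x\in U$, $j\ne i$, and $p\in U_j$ with $p>x_j$. For $a\in U_i$ close to $b$, the alternative $y=a\,p\,x_{-ij}$ is strictly preferred to $b\,x_{-i}$. Hence $f(y)\succ f(c\,x_{-i})$ for all $c\in U_i$. By the first paragraph, $f_i$ is bounded above. Left endpoints are treated symmetrically.

For the last claim, let $\Phi$ and $H$ be regular representations on $Y$ and $\mathbb R^n$. On $U$ we have $H\circ f=\chi\circ\Phi$, where $\chi$ is continuous and strictly increasing on the open interval $\Phi(U)$. The set $\Phi(Y)$ adds at most the endpoints of this interval. By continuity the identity holds on $Y$, with $\chi$ extended by its limits. This extension is still strictly increasing. ∎

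## A.6. Aligning different reference points

**Lemma 9.** *Let $G$ be the automorphism group of a regular homothetic order on $\mathbb R^n$. After an increasing homeomorphism of each coordinate that fixes $0$, multiplication by $t$ takes the form $\delta_t$, and*
$$G=\{\xi\mapsto\delta_t\xi+b:\ t>0,\ b\in L\}$$
*for a subspace $L$ invariant under every $\delta_t$.*

*Proof.* Write $\delta_t$ for the given multiplications, in whatever coordinates are in use. By Lemma 2, they are the only automorphisms that fix $0$.

*Step 1: $G$ is connected.* Let $g\in G$. For $t>0$ choose $r(t)$ so that $g^t=\delta_tg\delta_{r(t)}$ has $g_1^t(1)-g_1^t(0)=1$. As $t\to0$ we have $g^t(0)\to0$. By Lemmas 4 and 2, a sequence of these maps tends to the identity. The subgroup $G^0$ is open and contains every $\delta_t$, so it contains $g$.

*Step 2: choice of coordinates.* Let $A$ be the set of coordinates in which $G$ moves $0$. If $A$ is empty, the lemma holds with $L=\{0\}$, so assume it is not.

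For $i\in A$, the orbit of $0$ is an open interval invariant under multiplication, hence the whole line. By Lemma 5 we can choose this coordinate so that $G$ acts affinely, keeping $0$ in place. Then $\delta_t$ multiplies it by an increasing multiplicative function of $t$, that is, by $t^{k_i}$ with $k_i>0$. Leave the other coordinates unchanged, with $k_i=1$.

*Step 3: the coordinates in $A$.* Let $g$ act on them as $\xi\mapsto D\xi+b$. Here $D$ is diagonal and $b=g(0)$ vanishes outside $A$. The conjugate $\delta_tg\delta_t^{-1}$ acts on them as $\xi\mapsto D\xi+\delta_tb$. Letting $t\to0$ in Lemma 4 gives an automorphism that fixes $0$ and acts on $A$ as $D$. Thus $D$ is the restriction of some $\delta_r$.

So every automorphism is the product of an element of $T$ and some $\delta_r$, where $T$ is the normal subgroup acting on $A$ by translations. The homomorphism $g\mapsto g(0)$ from $T$ to $\mathbb R^n$ is injective by Lemma 2. Its image $L$ is closed by Lemma 4. It is invariant under every $\delta_t$, and therefore path connected. A closed connected subgroup of $\mathbb R^n$ is a subspace.

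*Step 4: the other coordinates.* If $g\in T$ corresponds to $b$, the commutator $\delta_2g\delta_2^{-1}g^{-1}$ corresponds to $(\delta_2-\mathrm{id})b$. As $\delta_2-\mathrm{id}$ is invertible on $L$, every element of $T$ is such a commutator.

For $i\notin A$, each open half-line is a $G$-orbit. Give it, temporarily, the coordinate of Lemma 5. Elements of $T$ act on it as translations, because they are commutators. So does $\delta_2$, because it has no fixed point there. These maps therefore commute on the half-line, and all the commutators above act trivially on it. Hence $T$ acts trivially outside $A$, and it consists exactly of the translations by $L$. ∎

The contractions at a second reference point are defined only on the original box, so Lemma 9 does not apply to them directly. The next lemma overcomes this.

**Lemma 10.** *In the coordinates of Lemma 9, every point of $L$ is a reference point of $\mathbb R^n$. Conversely, if $R$ is an open box containing $0$, every reference point of the order restricted to $R$ lies in $L$.*

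*Proof.* For $w\in L$, the maps $\xi\mapsto w+\delta_t(\xi-w)$ are automorphisms fixing $w$. They are transitive on the units at $w$, since a unit is determined by its first coordinate. This proves the first claim.

Let $w$ be a reference point of $R$. By Lemma 7 there are contractions $\gamma_s:R\to R$ at $w$, and they tend pointwise to the identity as $s\to1$. We claim that $\gamma_s(0)\in L$ for some $s<1$.

Suppose not. Let $\pi$ be the orthogonal projection onto $L$, take $s_\nu\uparrow1$, and put
$$c^\nu=\gamma_{s_\nu}-\pi(\gamma_{s_\nu}(0)).$$
These are embeddings of $R$ in $\mathbb R^n$ that tend pointwise to the identity. Each $c^\nu(0)$ is a nonzero vector of $L^\perp$. The subspace $L^\perp$ is invariant under $\delta_t$, because $\delta_t$ is symmetric.

Choose $t_\nu$ with $|\delta_{t_\nu}c^\nu(0)|=1$, so that $t_\nu\to\infty$. Then choose $r_\nu>0$ with
$$c_1^\nu(r_\nu^{k_1})-c_1^\nu(0)=t_\nu^{-k_1}.$$
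For each small $\varepsilon>0$ we have $c_1^\nu(\varepsilon)-c_1^\nu(0)\to\varepsilon$. Hence $r_\nu$ exists for large $\nu$ and tends to $0$.

The embeddings $h^\nu=\delta_{t_\nu}c^\nu\delta_{r_\nu}$ have domains $\delta_{r_\nu}^{-1}R$, which exhaust $\mathbb R^n$. Also, $h^\nu(0)$ is a unit vector of $L^\perp$ and $h_1^\nu(1)-h_1^\nu(0)=1$. By Lemma 3, a subsequence converges to an embedding $h:U\to V=h(U)$ such that $h(0)$ is a unit vector of $L^\perp$.

If some $U_l$ had a finite endpoint, Lemma 3(i) would make $h_l$ unbounded there, contrary to Lemma 8. The same reasoning applies to $h^{-1}$ and $V$. Thus $h\in G$, and Lemma 9 gives $h(0)\in L$. This contradiction proves the claim.

Take $s<1$ with $b=\gamma_s(0)\in L$. The embedding $\gamma_s-b$ fixes $0$, so by Lemma 2 it is the restriction of some $\delta_t$. Since $\gamma_s$ fixes $w$ and is not the identity, $t\ne1$. Therefore $w=(\mathrm{id}-\delta_t)^{-1}b\in L$. ∎

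*Proof of Theorem 3.* Reduce $X$ to a box and apply Lemma 7 to its interior. Change coordinates by Lemma 9 and extend $f$ by Lemma 8. This gives statements 1 and 2. Reference points pass to smaller boxes, so Lemma 10, with $R$ the interior of $f(X)$, gives both inclusions in statement 3. ∎

## A.7. The representation is constant-linear

Assume A1–A4, and let $z'\in\Theta$ dominate $z\in\Theta$. Apply Theorem 3 at $z$. The vector $f(z')$ is strictly positive and lies in $L$. Rescaling the coordinates does not affect $\delta_t$, so we may assume $f(z')=\mathbf 1$. All ranges then contain $[0,1]$.

We show that the exponents are equal. Since $L$ is invariant under $\delta_2$, it contains the projections of $\mathbf 1$ onto the eigenspaces of $\delta_2$. Suppose two different exponents $\kappa,\kappa'$ occur. Suitable small positive multiples $v,v'$ of the corresponding projections satisfy $v\sim^*v'$. Translating by $v$ and by $v'$ gives
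$$2v\sim^*v+v'\sim^*2v'.$$
Applying $\delta_t$ with $t^\kappa=2$ gives $2v\sim^*2^{\kappa'/\kappa}v'$. As $v'$ is nonnegative and nonzero, this contradicts strict monotonicity.

Thus $\succcurlyeq^*$ is invariant under all maps $\xi\mapsto t\xi+c\mathbf 1$. Define $I(\xi)$ by $\xi\sim^*I(\xi)\mathbf 1$. Then $I$ is an aggregator, and $(f,I)$ is a representation with $f(z)=0$ and $f(z')=\mathbf 1$. ∎

## A.8. Uniqueness

Let $(f,I)$ be any constant-linear representation. Since $\mathbf 1\in L(I)$, we may subtract a common constant and assume that $0$ is interior to $f(X)$.

*Statement 1.* Apply Lemma 9 to the order defined by $I$ on $\mathbb R^n$. In each coordinate, the map induced by an automorphism is determined by two of its values. The induced group also contains every increasing affine map of the original coordinate, so it contains nothing else. The original coordinates can therefore be kept in Step 2 of that proof, with all $k_i=1$.

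If $b\in L$, translating $\xi\sim I(\xi)\mathbf 1$ by $b$ gives $I(\xi+b)=I(\xi)+I(b)$. Conversely, translation by an element of $L(I)$ is an automorphism. So $L=L(I)$, and Lemma 10 proves statement 1.

*Statement 2.* Let $(g,J)$ be another representation. Write $f_i=\phi_i\circ g_i$ with $\phi_i$ continuous and strictly increasing. Take $c<c'$ interior to the ranges of all the $g_i$. By statement 1, applied to both representations, $b=\phi(c\mathbf 1)$ and $b'=\phi(c'\mathbf 1)$ lie in $L(I)$.

For $0<t\le1$, the map $\xi\mapsto c\mathbf 1+t(\xi-c\mathbf 1)$ embeds the interior of $g(X)$ in itself. By Lemma 2, in the coordinates $f$ it is a multiplication about $b$. Hence
$$\phi_i(c+t(y-c))-b_i=\rho(t)\,(\phi_i(y)-b_i).$$
The function $\rho$ is increasing and multiplicative, so $\rho(t)=t^\theta$ with $\theta>0$. It follows that $\phi_i(y)=b_i+C_i(y-c)^\theta$ for $y>c$, with $C_i>0$. In particular, $\phi_i$ has a finite positive derivative at $c'$.

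The same identity holds about $c'$ with some exponent $\theta'$, and that derivative forces $\theta'=1$. So $\phi_i$ is affine on each side of $c'$ and differentiable at $c'$, which makes it affine. Thus $f_i=\alpha_ig_i+\beta_i$, where
$$\alpha=\frac{b'-b}{c'-c}\in L(I),\qquad\beta=b-c\alpha\in L(I).$$

For any such $\alpha,\beta$, the function $J'(\xi)=I(\alpha_1\xi_1,\dots,\alpha_n\xi_n)/I(\alpha)$ is an aggregator, and
$$I(f(x))=I(\alpha)J'(g(x))+I(\beta).$$
This proves the "if" part. It also shows that $J$ and $J'$ define the same order near $c\mathbf 1$. Both assign to a vector the constant to which it is indifferent, so they agree near $c\mathbf 1$, and everywhere by constant-linearity.

Finally, if both representations send $z$ to $0$ and $z'$ to $\mathbf 1$, then $\beta=0$ and $\alpha=\mathbf 1$. ∎

## A.9. The maxmin representation

Assume A1–A4, and take $(f,I)$ with $f(z)=0$ and $f(z')=\mathbf 1$.

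**Lemma 11.** *If $b$ is a midpoint of $a$ and $c$, then $2f_i(b)=f_i(a)+f_i(c)$. The converse holds when $f_i(a)$ and $f_i(c)$ are close enough to $1$.*

*Proof.* Let $w,w'$ be as in Definition 5. The case $w=w'$ is trivial. Otherwise Section A.7 gives a representation $(g,J)$ in which $g(w)=r\mathbf 1$ and $g(w')=r'\mathbf 1$. Put $\lambda=J(\mathbf 1_i)\in(0,1)$. For $y\ge r$,
$$J(r\mathbf 1+(y-r)\mathbf 1_i)=\lambda y+(1-\lambda)r.$$
The two indifferences of Definition 5 are therefore equivalent to
$$\lambda\,(g_i(b)-g_i(a))=(1-\lambda)(r'-r)=\lambda\,(g_i(c)-g_i(b)).\tag{3}$$
Since $f_i$ is an affine function of $g_i$, the first claim follows.

For the converse, use (3) with $(g,J)=(f,I)$ and $w=z$. The required $r'$ is close to $0$. Hence $r'\mathbf 1=f(w')$ for a reference point $w'$, which we take to be $z$ if $r'=0$. The values $a,b,c$ lie above $w_i$ and $w_i'$, as required. ∎

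Assume A5 as well, and let $I(\xi)=I(\eta)=0$. For small $\varepsilon>0$, the vectors $\mathbf 1+\varepsilon\xi$ and $\mathbf 1+\varepsilon\eta$ correspond to indifferent alternatives. Lemma 11 and A5 give $I(\mathbf 1+\varepsilon(\xi+\eta)/2)\ge1$, so $I(\xi+\eta)\ge0$. Subtracting constants from arbitrary vectors now shows that $I$ is superadditive.

A superadditive, positively homogeneous function on $\mathbb R^n$ equals $\min_{p\in P}p\cdot\xi$ for exactly one compact convex set $P$. Evaluating at $\pm\mathbf 1$ and at each $\mathbf 1_i$ shows that $P$ consists of strictly positive probability vectors.

For any such minimum, $b\in L(I)$ implies $I(b)=-I(-b)$, so $p\cdot b$ is constant on $P$. The converse is clear. Thus $L(I)=\mathbb R\mathbf 1$ exactly when $\dim P=n-1$. In that case Section A.8 gives the uniqueness stated in Theorem 2. Otherwise, adding a small nonconstant vector of $L(I)$ to $f$ gives a representation that is not a common affine transform of $f$. ∎

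## A.10. Scale types

*Proof of Theorem 4.* Identify the box with $\mathbb R^n$. By Lemma 4, $G$ is a separable Lie group, so $G^0$ has countable index. In each factor, $G$ permutes the $G^0$-orbits transitively. They cannot be points, since the factor is uncountable. Hence they are open, and by connectedness there is only one.

Use the coordinates of Lemma 5. In each coordinate, $G$ normalizes the group induced by $G^0$. It therefore normalizes the translations, which form either that group or its commutator subgroup. An increasing map that normalizes the translations satisfies Cauchy's equation up to a constant, so it is affine.

Suppose a nontrivial automorphism fixes an alternative, which we take as the origin. The stabilizer of $0$ consists of positive diagonal matrices. Applying one to a unit at $0$ shows that its entries are all greater than $1$, all equal to $1$, or all less than $1$.

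The vectors of logarithms of these entries form a closed subgroup of $\mathbb R^n$. It lies in a line, because two nonproportional positive vectors have an integer combination with entries of both signs. So the stabilizer is $\{\delta_t:t\in\Lambda\}$, with $\Lambda$ as in the theorem.

If $\xi\mapsto D\xi+b$ belongs to $G$, conjugating by $\delta_t$ and letting $t\to0$ in $\Lambda$ shows that $D\in G$. Hence translation by $b$ belongs to $G$. The translation vectors form a closed subgroup $L$. Its identity component is a subspace that is open in $L$ and invariant under $\delta_t$ for $t\in\Lambda$. Every $b\in L$ is carried into this component by some $\delta_t$, so $L$ is that subspace. This is case 2.

In case 2 with $\Lambda=(0,\infty)$, the group is clearly transitive on increasing pairs. Conversely, suppose it is transitive on the increasing pairs of each factor. Then its slopes in each coordinate take every positive value. The logarithms of the slopes of $G^0$ form a subspace of $\mathbb R^n$, which by countability of the index lies in no coordinate hyperplane. Some automorphism therefore has no slope equal to $1$, and it fixes an alternative. So case 2 holds, and $\Lambda$ is uncountable. ∎

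## A.11. Necessity of axioms

**A1–A3.** These hold because $I$ is continuous and strictly increasing, and each $f_i$ is continuous and nonconstant.

**A4.** Take $c<c'$ interior to all the ranges, and choose $z,z'$ with $f(z)=c\mathbf 1$ and $f(z')=c'\mathbf 1$. The proof of statement 1 in Section A.8 did not use A4. It shows that both are reference points, and $z'$ dominates $z$.

**A5.** In a maxmin representation, midpoints are utility averages by Lemma 11 and Section A.8. The axiom then follows from concavity of the minimum.

This completes the proofs of Theorems 1 and 2. ∎
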